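# Learning Probabilistic Read-once Formulas from Quadratically Many Examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schapire (1994) showed that read-once formulas of weighted sums and products can be learned as probabilistic concepts under any product distribution from Õ(n¹²/ε⁶ + n¹⁰/ε⁸) random examples. This paper gives a polynomial-time algorithm for the same formulas and distributions that reaches mean squared error ε from Õ(n²/ε²) examples. It follows that Õ(n²/ε⁴) examples suffice for mean absolute error ε, and that Õ(n²/ε²) suffice to PAC-learn read-once Boolean formulas. The algorithm can be implemented with statistical queries. We prove that, among algorithms making polynomially many such queries, the dependence on n is optimal for all three problems up to logarithmic factors. For mean squared error, the joint dependence on n and ε is optimal.

**Keywords:** computational learning theory, read-once formulas, product distributions, sample complexity, statistical queries

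## 1. Introduction

This paper studies how much data is needed to learn a probabilistic read-once formula efficiently. The formulas are the *read-once real formulas* of Schapire (1994). They include all read-once formulas over {AND, OR, NOT}, with or without independent noise on their wires. Schapire proved that they are learnable in polynomial time under every product distribution. He asked whether his algorithm could be improved substantially, and whether nontrivial lower bounds could be proved.

We answer the first question, and we answer the second for statistical query algorithms. The table gives sample sizes without logarithmic factors. For both algorithms, the running time is $O(n^2)$ times the sample size.

| Error at most $\epsilon$ in | Schapire (1994) | This paper | Statistical query lower bound |
|---|---|---|---|
| mean square | $n^{12}/\epsilon^6+n^{10}/\epsilon^8$ | $n^2/\epsilon^2$ | $n^2/\epsilon^2$ |
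| mean absolute value | the same | $n^2/\epsilon^4$ | $n^2/\epsilon^2$ |
| classification (Boolean formulas) | the same | $n^2/\epsilon^2$ | $n^2/\epsilon$ |

No assumption is made about the depth of the formula, its coefficients, or the biases of the variables.

Schapire's bound is the best earlier one that we know of for this class. Kearns et al. (1987), Pagallo and Haussler (1989), and Hancock and Mansour (1991) treat restricted DNF formulas. Goldman, Kearns and Schapire (1993) identify special read-once formulas under particular distributions. The algorithms of Angluin, Hellerstein and Karpinski (1993) and of Bshouty, Hancock and Hellerstein (1995) require queries at chosen points. Malach and Shalev-Shwartz (2019) learn tree-structured circuits layer by layer, but they assume that the tree is known and that its gates are correlated with the label.

Our starting point is Schapire's observation that a quotient of low-order moments of two variables depends only on the gate where they meet. This quotient is hard to estimate when both variables have little influence. We therefore apply it to learned functions of whole subtrees, merging these subtrees over logarithmically many rounds.

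Two facts keep the errors from compounding. First, after discarding a few ambiguous parts of the formula, we merge only exact subtrees of what remains. The moment identity then stays exact even when the learned functions are inaccurate. Second, every mistake is charged to the Fourier weight that it loses, and these losses add.

Several other ingredients are borrowed. Trees labeled at common ancestors are the symbolic ultrametrics of Böcker and Dress (1998). Our tree fitting adapts the component-splitting method of Aho et al. (1981) and of Golumbic, Kaplan and Shamir (1995). The use of a random threshold together with a random order follows Calinescu, Karloff and Rabani (2001). Shrinking estimates until the true values dominate them is Donoho's (1995) use of soft thresholding. The lower bound combines the framework of Feldman et al. (2017), a second-moment calculation of Abbe and Boix-Adserà (2022), and hypercontractivity.

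## 2. Preliminaries

A *read-once real formula* is built from Boolean variables $x_1,\dots,x_n$, each used at most once, constants in $[0,1]$, and two kinds of gates. A MUL gate multiplies its inputs. A LIN gate applies an affine map that sends $[0,1]^k$ into $[0,1]$.

Let $f$ be the target formula and $D$ an unknown product distribution. An example is a pair $(x,y)$ with $x$ drawn from $D$, $y\in\{0,1\}$, and $\mathbf E[y\mid x]=f(x)$. We consider all functions on the support of $D$, and write $\bar g=\mathbf E[g]$ and $\|g\|_2^2=\mathbf E[g^2]$. Variable $x_i$ has mean $p_i$ and variance $\sigma_i^2$.

The *mean squared error* of a hypothesis $h$ is $\|h-f\|_2^2$. Schapire calls $h$ an *$\epsilon$-good model of probability* if $\mathbf E|h-f|\le\epsilon$. We assume $n\ge2$ and $\epsilon,\delta\le1/2$, and we measure time in arithmetic operations.

Statistical queries were introduced by Kearns (1998). We use the oracle VSTAT($M$) of Feldman et al. (2017), which models the accuracy available from $M$ examples. Given a $[0,1]$-valued function of $(x,y)$ with mean $p$, it returns any number within $\max\{1/M,\sqrt{p(1-p)/M}\}$ of $p$.

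An *$\eta$-estimate* of $\mathbf E[Z]$ is a number within $\eta(\sqrt{\mathrm{var}(Z)}+\eta)$ of it. We use two known ways to obtain one.

- By the standard median-of-means method, $O(\eta^{-2}\log(k/\delta))$ examples give $\eta$-estimates for $k$ random variables fixed in advance, with probability at least $1-\delta$.
- If $\mathbf E[Z^2]\le16$, then $O(\log(1/\eta))$ queries to VSTAT($O(\eta^{-2}\log^2(1/\eta))$) give an $\eta$-estimate (Feldman, 2017).

A *labeled tree* $\mathcal T$ is a rooted binary tree with a real label $\kappa_v$ at each internal node $v$. The children of the node under discussion are called $l$ and $r$. Two leaves $s,t$ *meet* at their lowest common ancestor, whose label is written $\kappa_{st}$.

For a nonempty set $S$ of leaves, $\mathcal T|S$ is the induced tree, with unary nodes suppressed. We let $\gamma_S$ be the product of its $|S|-1$ labels. If $U_v=U_l+U_r+\kappa_vU_lU_r$ at every internal node, then by induction

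$$U_v=\sum_{\emptyset\ne S\text{ below }v}\gamma_S\prod_{t\in S}U_t. \tag{1}$$

For quantities indexed by leaves, a set as subscript denotes a product, as in $a_S=\prod_{t\in S}a_t$.

## 3. The learning algorithm

The algorithm has three stages. Stage I normalizes the variables. Stage II repeatedly merges blocks of variables, keeping one polynomial for each block, until at most one block is left. Stage III scales the last polynomial to form the hypothesis.

Throughout,

$$\tau=\frac{c_0\,\epsilon}{n\log^3(n/\epsilon)},\qquad L=\log(1/\tau),$$

where $c_0$ is a small absolute constant. In particular $n\tau\le1/2$. The algorithm sees the data only through $(\tau/1000)$-estimates of means. Until Section 3.5 we assume that all of these are accurate.

### 3.1. Some preliminary facts

We first put the two kinds of gates in a common form.

**Lemma 1** *There are a labeled tree $\mathcal T$ with leaves $1,\dots,n$ and functions $F_v$ such that $F_i$ is a multiple of $x_i-p_i$, the function at the root is $f-\bar f$, and at every internal node*

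$$F_v=F_l+F_r+\kappa_vF_lF_r,\qquad 1+\kappa_vF_l\ge0,\qquad 1+\kappa_vF_r\ge0. \tag{2}$$

*For a nonempty set $X$ of variables, the same holds for $f_X=\mathbf E[f\mid x_i,\ i\in X]$ with the labeled tree $\mathcal T|X$.*

**Proof:** We represent $g-\bar g$ for each subformula $g$ by induction. The zero function is represented with all labels zero. To multiply by $w\neq0$, multiply every function by $w$ and divide every label by $w$. To add functions of disjoint variables, use a node with label $0$. This handles LIN gates, constants and unused variables.

Now let $g=g_1g_2$. If $\bar g_1\bar g_2=0$, then $g=0$. Otherwise take
$$F_l=\bar g_2(g_1-\bar g_1),\qquad F_r=\bar g_1(g_2-\bar g_2),\qquad \kappa_v=1/(\bar g_1\bar g_2).$$
Then $1+\kappa_vF_l=g_1/\bar g_1\ge0$, and similarly for $r$.

For the last statement, take conditional expectations in (2) and use independence. ■

For two variables that are correlated with $f$ and meet at a MUL gate, $\kappa_{ij}$ is the reciprocal of Schapire's quotient $E_{ij}$.

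The facts below use only (2) and $0\le f\le1$, so they also apply to each $f_X$. Note that $F_v$ is the conditional expectation of $f-\bar f$ given the variables below $v$. Define

$$\mu_v=\mathbf E|F_v|,\qquad m_v^+=\max F_v,\qquad m_v^-=-\min F_v,\qquad R_v=m_v^++m_v^-.$$

The numbers $m_v^\pm$ cannot decrease toward the root. Since $F_v$ is centered and equals $F_l(1+\kappa_vF_r)+F_r$,

$$\mu_v\le2\min\{m_v^+,m_v^-\},\qquad \mu_v\le\mu_l+\mu_r. \tag{3}$$

By (2), $F_v$ is nondecreasing in $F_l$ and in $F_r$. Also $1+\kappa_vF_v=(1+\kappa_vF_l)(1+\kappa_vF_r)\ge0$. Hence

$$m_v^\pm=m_l^\pm+m_r^\pm\pm\kappa_vm_l^\pm m_r^\pm,\qquad \kappa_vm_v^-\le1,\qquad -\kappa_vm_v^+\le1. \tag{4}$$

Replacing $f$ by $1-f$ negates the labels and exchanges $m^+$ with $m^-$.

Let $G_v=\prod_u(1+\kappa_uF_{u'})$, where $u$ runs over the proper ancestors of $v$, and $u'$ is the child of $u$ off the path to $v$. Then $f$ equals $G_vF_v$ plus a function of the variables outside $v$. Moreover $G_v\ge0$ and $\mathbf E[G_v]=1$. A squared error at $v$ is magnified at the root by

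$$\Gamma_v=\|G_v\|_2^2=\prod_u\bigl(1+\kappa_u^2\|F_{u'}\|_2^2\bigr).$$

**Lemma 2** *For every node $v$:*

1. *$\Gamma_v\|F_v\|_2\le1$ and $\Gamma_v\|F_v\|_2^2\le\mu_v$.*
2. *If $v$ is internal, then $\Gamma_v\|\kappa_vF_lF_r\|_2^2\le2|\kappa_v|\mu_l\mu_r$.*
3. *If $\theta\ge1$ and $|\kappa_u|\le\theta$ at all proper ancestors $u$ of $v$, then $\Gamma_v\le e\theta$.*

**Proof:** We have $\Gamma_v\le\max G_v$. Since $f$ takes values in $[0,1]$, we also have $R_v\max G_v\le1$. Part 1 now follows from $|F_v|\le R_v$. Part 2 follows from $|\kappa_vF_lF_r|\le|F_v-F_l|+|F_r|\le2R_v$.

For part 3, consider a proper ancestor $u$, with $l$ on the path to $v$. By symmetry assume $\kappa_u\ge0$. By (4),

$$R_u=R_l+m_r^+(1+\kappa_um_l^+)+m_r^-(1-\kappa_um_l^-)\ \ge\ R_l+m_r^+\max\{1,\kappa_uR_l\}.$$

Put $a=\kappa_um_r^+$, so that $\max(1+\kappa_uF_r)=1+a$. Then
$$\theta R_u\ge\theta R_l+a\max\{1,\theta R_l\}.$$

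Let $\varphi(z)=e^{z-1}$ for $z\le1$ and $\varphi(z)=z$ for $z\ge1$. This function is increasing and convex, and $\varphi'(z)\max\{1,z\}=\varphi(z)$. Thus $\varphi(\theta R_u)\ge(1+a)\varphi(\theta R_l)$. Multiplying along the path gives $\max G_v\le\varphi(\theta)/\varphi(0)=e\theta$. ■

The sum of $\mu_t$ over the parts of a subtree can be much larger than the value of $\mu$ at its root. The next lemma bounds this sum when the labels are controlled.

**Lemma 3** *Let $\theta\ge4$, and let $P$ be a set of nodes whose leaf sets partition that of $v$. Suppose $\min\{m_v^+,m_v^-\}\le4/\theta$, and $|\kappa_u|\le\theta$ at every node strictly above $P$ and at or below $v$. Then*
$$\sum_{t\in P}\mu_t=O\Bigl(\frac{\log\theta}{\theta}\Bigr).$$

**Proof:** By symmetry assume $m_v^-\le4/\theta$. For the nodes from $P$ up to $v$, put
$$\alpha_u=\theta m_u^-/4\le1,\qquad \beta_u=\theta m_u^+/4,\qquad \ell_u=\ln(1+\beta_u).$$
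Let $Q_u$ be the sum of $\min\{\alpha_t,\beta_t\}$ over the members of $P$ at or below $u$. With $\lambda=4\kappa_u/\theta\in[-4,4]$, equation (4) reads

$$\alpha_u=\alpha_l+\alpha_r-\lambda\alpha_l\alpha_r,\qquad \beta_u=\beta_l+\beta_r+\lambda\beta_l\beta_r.$$

It follows that $(1-4\alpha_u)_+\le(1-4\alpha_l)_+(1-4\alpha_r)_+$. Indeed, the left side is zero if either child has $\alpha\ge1/4$, and otherwise we expand the product. The same inequality holds for $\beta$. Hence $\alpha_u,\beta_u\ge(1-e^{-4Q_u})/4$, and by concavity

$$z_u:=\min\{\alpha_u,\ell_u\}\ge\min\{1,Q_u\}/5. \tag{5}$$

Let the subscripts max and min refer to the larger and smaller value at the two children. We claim that for some $p\in[0,1]$,

$$\alpha_u\ge\alpha_{\max}+(1-p)\alpha_{\min},\qquad \ell_u\ge\ell_{\max}+p\,\ell_{\min}.$$

If $\lambda\le0$, take $p=0$. Otherwise take $p=\lambda\alpha_{\max}$, which is at most $1$ by (4). The first inequality is then an equality. Since $p\le\lambda$, the second follows from
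$$1+\beta_u\ge(1+\beta_{\max})(1+p\beta_{\min})\ge(1+\beta_{\max})(1+\beta_{\min})^p.$$

Put $\Psi_u=\alpha_u\ell_u$. Multiplying the two inequalities gives
$$\Psi_u\ge\alpha_{\max}\ell_{\max}+(1-p)\alpha_{\min}\ell_{\max}+p\,\alpha_{\max}\ell_{\min}.$$
The last two terms sum to at least $\alpha_{\min}\ell_{\min}$, and also to at least $z_lz_r$. Therefore

$$\Psi_u\ge\Psi_l+\Psi_r,\qquad \Psi_u\ge\max\{\Psi_l,\Psi_r\}+z_lz_r. \tag{6}$$

We show by induction that $Q_u\ge1$ implies $\Psi_u\ge Q_u/50$. For $Q_u\le2$ this follows from (5). If $Q_u>2$, then $u\notin P$ and some child, say $l$, has $Q_l>1$. If $Q_r\ge1$, use the first inequality of (6). Otherwise use the second, with $z_lz_r\ge Q_r/25$.

Thus $Q_v\le\max\{1,50\ln(1+\theta/4)\}$. Finally, $\sum_t\mu_t\le8Q_v/\theta$ by (3). ■

We will also need to compare trees of different shapes. For $S\ne\emptyset$ and $j\notin S$, the tree $\mathcal T|(S\cup\{j\})$ has one more internal node than $\mathcal T|S$. Call its label $\kappa(j,S)$, so that $\gamma_{S\cup\{j\}}=\gamma_S\,\kappa(j,S)$.

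**Lemma 4** *If two labeled trees satisfy $|\kappa_{st}-\kappa'_{st}|\le d$ for all distinct $s,t\in S\cup\{j\}$, then $|\kappa(j,S)-\kappa'(j,S)|\le3d$.*

**Proof:** Let $A$ and $A'$ be the leaf sets of the sibling of $j$ in the two induced trees. If $i\in A\cap A'$, the two labels are $\kappa_{ij}$ and $\kappa'_{ij}$, and we are done.

Otherwise pick $i\in A$ and $k\in A'$. Since $k\notin A$, we have $\kappa_{ik}=\kappa_{jk}$. Since $i\notin A'$, we have $\kappa'_{ik}=\kappa'_{ij}$. Writing $\approx$ for a difference of at most $d$,

$$\kappa(j,S)=\kappa_{ij}\approx\kappa'_{ij}=\kappa'_{ik}\approx\kappa_{ik}=\kappa_{jk}\approx\kappa'_{jk}=\kappa'(j,S).\qquad\blacksquare$$

### 3.2. Stage I: normalizing the variables

Estimate each $p_i$ by $\hat p_i\in[0,1]$, so that $|\hat p_i-p_i|\le\tau\max\{\sigma_i,\tau\}$. Set

$$\hat\sigma_i^2=\hat p_i(1-\hat p_i)+\tau,\qquad \hat\phi_i=\frac{x_i-\hat p_i}{\hat\sigma_i},\qquad \phi_i=\frac{x_i-p_i}{\hat\sigma_i}.$$

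Then $\sigma_i^2\le\hat\sigma_i^2\le\sigma_i^2+2\tau$, and $\hat\phi_i-\phi_i$ is a constant of magnitude at most $\tau$. The algorithm uses $\hat\phi_i$. The exactly centered $\phi_i$ appears only in the analysis.

Give the multilinear polynomials in formal variables $z_1,\dots,z_n$ the inner product that makes the monomials orthonormal, and write $\|\cdot\|$ for its norm. With $a_i=\mathbf E[f\phi_i]$, define

$$\Phi=\sum_{S\ne\emptyset}\mathbf E[f\phi_S]\,z_S=\sum_{S\ne\emptyset}\gamma_Sa_Sz_S.$$

The two expressions agree by (1). The next lemma shows that it suffices to approximate $\Phi$.

**Lemma 5** *If $q$ is a multilinear polynomial in $k$ of the variables, then $\|q(\phi)\|_2\le\|q\|$ and $\|q(\hat\phi)-q(\phi)\|_2\le2k\tau\|q\|$. Also, $\|f-\bar f-\Phi(\phi)\|_2^2\le2n\tau$.*

**Proof:** The functions $\phi_S$ are orthogonal and have norm at most $1$, which gives the first claim.

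Shifting $z_i$ by $b$ applies the operator $I+b\,\partial/\partial z_i$, and $\partial/\partial z_i$ has norm at most $1$. The $k$ shifts therefore change $q$ by at most $((1+\tau)^k-1)\|q\|\le2k\tau\|q\|$.

For the last claim, let $\lambda_i=\sigma_i^2/\hat\sigma_i^2$, so that $a_i\phi_i=\lambda_iF_i$. The terms $f^S=\gamma_S\prod_{i\in S}F_i$ of $f$ are orthogonal, so the squared error is

$$\sum_S(1-\lambda_S)^2\|f^S\|_2^2\le\sum_i(1-\lambda_i)\sum_{S\ni i}\|f^S\|_2^2.$$

The inner sum is the expected variance of $f$ when only $x_i$ varies, which is at most $\sigma_i^2$. Finally, $(1-\lambda_i)\sigma_i^2\le2\tau$. ■

### 3.3. Stage II: merging blocks

The algorithm maintains disjoint sets of variables called *blocks*. Block $t$ has $n_t$ variables and a *feature* $q_t$, which is a multilinear polynomial in those variables with norm $1$ and no constant term. Initially each variable is a block, with feature $z_i$. Blocks may be discarded, and $X$ denotes the union of those currently present.

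The stage runs in rounds, indexed by a scale $\theta$. The first scale is the least power of two that is at least $\tau^{-2}$. The scale is halved after each round, and the last scale is $4$. A round has three steps, described below. If no block remains, the stage ends early.

We maintain two invariants.

- **(I)** Every block is the leaf set of a node of $\mathcal T|X$.
- **(II)** After the first step of round $\theta$, $|\kappa_{st}|\le\theta$ for all distinct blocks $s,t$.

By (I), we may treat the blocks as leaves. From now on, $F_v$, $\mu_v$, $m_v^\pm$ and $\Gamma_v$ refer to $f_X$ for the current $X$.

Let $a_t=\langle\Phi,q_t\rangle=\mathbf E[F_t\,q_t(\phi)]$. By Lemma 5, $|a_t|\le\|F_t\|_2$. The products $q_S$ over sets of blocks are orthonormal, and (1) gives $\langle\Phi,q_S\rangle=\gamma_Sa_S$ for $S\neq\emptyset$. Put

$$V_v=\sum_{\emptyset\ne S\text{ below }v}\gamma_S^2a_S^2.$$

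We call the value of $V$ at the root the *weight*, and take it to be zero if no block remains. Initially the weight is $\|\Phi\|^2$. Our aim is to lose little of it.

**Lemma 6** *We have $V_v\le\|F_v\|_2^2$ at every node. Furthermore:*

1. *If the values $V_u$ at pairwise incomparable nodes are lowered by amounts $d_u\in[0,V_u]$, the weight falls by at most $\sum_u\Gamma_ud_u$.*
2. *Let $t$ be a block below $v$, and let $u$ be an internal node at or below $v$, with children $l,r$. Summing over sets $S$ of blocks below $v$,*
$$\Gamma_v\sum_{S\ni t}\gamma_S^2a_S^2\le|a_t|,\qquad \Gamma_v\sum_{S:\,u\in\mathcal T|S}\gamma_S^2a_S^2\le2|\kappa_u|\mu_l\mu_r.$$

**Proof:** We have $V_v=V_l+V_r+\kappa_v^2V_lV_r$, and $\|F_v\|_2^2$ satisfies the same recursion. This proves the first assertion. It also shows that, for $u$ at or below $v$, $V_v$ is an affine function of $V_u$ with slope at most $\Gamma_u/\Gamma_v$. Lowering the values one at a time gives part 1.

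The two quantities in part 2 are consequently at most $\Gamma_ta_t^2$ and $\Gamma_u\kappa_u^2V_lV_r$. Now apply parts 1 and 2 of Lemma 2. ■

#### 3.3.1. Estimating the labels

Let $\psi_t=q_t(\hat\phi)$. In the first step, the algorithm uses fresh examples to estimate

$$C_t=\mathbf E[y(\psi_t-\bar\psi_t)],\qquad T_{st}=\mathbf E[y(\psi_s-\bar\psi_s)(\psi_t-\bar\psi_t)]\quad(s\ne t).$$

These are fixed polynomials in the means of $y$, $\psi_t$, $y\psi_t$ and $y\psi_s\psi_t$. Each of these random variables has second moment at most $16$, because $\|\psi_t\|_2\le2$ and distinct blocks are independent. Our estimates therefore give $\hat C_t$ and $\hat T_{st}$ with error at most $\tau$.

By Lemma 5 and $\|f-\bar f\|_2\le1/2$, we have $|C_t-a_t|\le n_t\tau$. Thus

$$|\hat C_t-a_t|\le2n_t\tau. \tag{7}$$

Put $A_t=|\hat C_t|$, and discard every block with $A_t\le4n_t\tau$. Such a block has $\Gamma_ta_t^2\le|a_t|\le6n_t\tau$, so the weight falls by at most $6n\tau$. Each remaining block satisfies

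$$A_t/2\le|a_t|\le3A_t/2. \tag{8}$$

In the first round, the remaining blocks have $|a_t|>2\tau$ and $|\kappa_{st}a_sa_t|=|\mathbf E[f\phi_s\phi_t]|\le1$. This proves (II) for that round. For later rounds, (II) will follow from Lemma 8.

Define
$$\hat\kappa_{st}=\frac{\hat T_{st}}{\hat C_s\hat C_t},\qquad w_{st}=2\tau\Bigl(\frac1{A_sA_t}+\frac\theta{A_s}+\frac\theta{A_t}\Bigr).$$

**Lemma 7** *For distinct remaining blocks, $|\hat\kappa_{st}-\kappa_{st}|\le w_{st}$.*

**Proof:** By (I), the conditional mean of $y$ given blocks $s$ and $t$ is $\bar f+F_s+F_t+\kappa_{st}F_sF_t$. Hence $T_{st}=\kappa_{st}C_sC_t$, whatever the features are. By (II),
$$|\hat T_{st}-\kappa_{st}\hat C_s\hat C_t|\le\tau+\theta\tau(A_s+|C_t|).$$
Use $|C_t|\le2A_t$ and divide by $A_sA_t$. ■

#### 3.3.2. Finding subtrees: the threshold scan

The second step groups blocks into *pieces*. In the last round, all blocks form one piece. In the other rounds, we seek the maximal subtrees whose root label exceeds a random threshold in magnitude.

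Let $\rho_t$ be the largest integer power of two that is at most $\min\{A_t,\theta A_t^2\}$, and let $\omega_t=6\theta\tau/\rho_t$. A *scan* proceeds as follows.

1. Order the blocks by decreasing $\rho_t$, breaking ties uniformly at random. Independently, choose $\xi$ uniformly from $[\theta/4,\theta/2]$.
2. Keep the first block. For each later block $t$ in turn, let $K_t$ be the maximum of $|\hat\kappa_{st}|$ over the earlier kept blocks $s$.
3. If $|K_t-\xi|\le3\omega_t$, discard $t$. Otherwise keep $t$, and join it to every earlier kept $s$ with $|\hat\kappa_{st}|>\xi+\omega_t$.
4. When all blocks have been processed, take the connected components as the pieces.

If $s$ precedes $t$, then $\omega_s\le\omega_t$. In this case each of the three terms in parentheses defining $w_{st}$ is at most $\theta/\rho_t$, so $|\hat\kappa_{st}-\kappa_{st}|\le\omega_t$.

**Lemma 8** *After a scan, each piece consists of all the blocks below some node $v$ in the tree of kept blocks. If the piece has at least two blocks, then $|\kappa_v|>\theta/4$. Blocks in different pieces have $|\kappa_{st}|\le\theta/2$.*

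**Proof:** Call a pair of kept blocks a *true edge* if $|\kappa_{st}|>\xi$. The components of the true edges are the maximal subtrees whose root label exceeds $\xi$ in magnitude, together with the leftover single blocks. It therefore suffices to show that these components are the pieces.

Every pair joined by the scan is a true edge. Conversely, we show by induction along the order that the ends of each true edge become connected.

Let $\{s,t\}$ be a true edge, with $s$ earlier. Then $K_t>\xi-\omega_t$. Since $t$ was kept, $K_t>\xi+3\omega_t$. Let $s^*$ attain $K_t$. Then $t$ is joined to $s^*$, and $|\kappa_{s^*t}|>\xi+2\omega_t$.

If $s$ and $s^*$ meet $t$ at the same node, then $|\hat\kappa_{st}|>\xi+\omega_t$, so $t$ is joined to $s$. Otherwise $s$ and $s^*$ meet each other at the higher of those two nodes. Thus $\{s,s^*\}$ is a true edge, and its ends are already connected. ■

**Lemma 9** *The expected sum of $\rho_t$ over the blocks discarded by a scan is at most $384\,n\tau(1+\ln n)$.*

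**Proof:** First fix the order. For each block $t$ other than the first, let $k_t$ be the maximum of $|\kappa_{st}|$ over *all* earlier blocks $s$. Let $u_t$ be a meeting node that attains it, and let $\pi(t)$ be the earliest block below $u_t$. Then $\pi(t)$ precedes $t$. None of these objects depends on $\xi$.

*Claim: If $t$ is discarded, then either $|k_t-\xi|\le4\omega_t$ or $\pi(t)$ is discarded.*

If $k_t<\xi-4\omega_t$, then $K_t<\xi-3\omega_t$ and $t$ is kept. Suppose instead that $k_t>\xi+4\omega_t$ and that $\pi(t)$ is kept. It suffices to find an earlier kept block that meets $t$ at $u_t$, since then $K_t>\xi+3\omega_t$.

If $\pi(t)$ and $t$ lie on opposite sides of $u_t$, use $\pi(t)$. Otherwise, let $s$ be a block before $t$ on the opposite side. Then $\pi(t)$ precedes $s$ and meets it at $u_t$. Hence $K_s\ge k_t-\omega_s>\xi+3\omega_s$, so $s$ is kept. This proves the claim.

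The first block is always kept. So if $t$ is discarded, some member $j$ of the chain $t,\pi(t),\pi^2(t),\dots$ satisfies $|k_j-\xi|\le4\omega_j$. For a given $j$, this has probability at most $32\omega_j/\theta=192\tau/\rho_j$.

Each member of the chain is the earliest block below some ancestor of $t$, counting $t$ as its own ancestor. Indeed, if $j$ is earliest below such an ancestor, then $u_j$ lies strictly above that ancestor.

Now average over the order. Fix a power of two $\rho\ge\rho_t$. List the blocks with $\rho_j=\rho$ by the height at which they meet $t$, lowest first, with ties resolved in a fixed way. The $k$th can belong to the chain only if the scan reaches it before the previous $k-1$. This has probability $1/k$. So the chain contains at most $1+\ln n$ of these blocks in expectation.

Summing over $\rho$, block $t$ is discarded with probability at most $384\tau(1+\ln n)/\rho_t$. Multiply by $\rho_t$ and sum over $t$. ■

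The algorithm makes $O(\log(L/\delta))$ independent scans and adopts the one with the smallest discarded sum. By Markov's inequality, with probability at least $1-\delta/2$ this sum is $O(n\tau\log n)$ in every round. By Lemma 2 and (8),

$$\Gamma_ta_t^2\le\min\{|a_t|,e\theta a_t^2\}\le13\rho_t.$$

Thus the second step loses weight $O(n\tau\log n)$.

#### 3.3.3. Constructing a feature for each piece

The third step turns each piece into one block. Pieces with a single block are left alone. Fix a piece $P$ with $N\ge2$ blocks, $n(P)$ variables, and root $v$. By Lemma 8, (4) and (3),

$$\min\{m_v^+,m_v^-\}\le4/\theta,\qquad \mu_v\le8/\theta. \tag{9}$$

These bounds also hold in the last round, where $\theta=4$.

The estimates may not determine the shape of the tree inside $P$. We settle for any tree that fits them.

**Lemma 10** *In time $O(N^4)$ one can find a labeled tree $\mathcal T'$ on $P$, with labels in $[-\theta,\theta]$, such that $|\kappa'_{st}-\kappa_{st}|\le3w_{st}$ for all distinct $s,t\in P$.*

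**Proof:** To split a set $S$ of at least two blocks, let $s_0$ maximize $A_s$ on $S$. For each other $t_0\in S$, try $c=\hat\kappa_{s_0t_0}$. Form the graph on $S$ whose edges are the pairs with $|\hat\kappa_{st}-c|>2w_{st}$. Once a disconnected graph is found, separate one component from the rest, label the root $c$, and recurse on both parts.

Some trial succeeds. Consider the root split of $\mathcal T|S$, and let $t_0$ maximize $A_t$ on the side opposite $s_0$. Each pair crossing this split has $\kappa_{st}=\kappa_{s_0t_0}$ and $w_{s_0t_0}\le w_{st}$. By Lemma 7, no such pair is an edge.

In the resulting tree, $|\kappa'_{st}-\hat\kappa_{st}|\le2w_{st}$, which gives the stated accuracy. Clamping the labels to $[-\theta,\theta]$ preserves it, by (II). There are $N-1$ splits, each taking time $O(N^3)$. ■

Overestimated labels could multiply to give very large spurious coefficients, so we shrink the estimates. Put $\Delta=54N\theta^2\tau$, and define

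$$\tilde\kappa_u=\operatorname{sign}(\kappa'_u)\,(|\kappa'_u|-\Delta)_+,\qquad \tilde a_t=\operatorname{sign}(\hat C_t)\,(A_t-2n_t\tau).$$

Let $\tilde\gamma_S$ be the label products for $\mathcal T'$ with the labels $\tilde\kappa$. The feature of the new block is $H/\|H\|$, where

$$H=\sum_{\emptyset\ne S\subseteq P}\tilde\gamma_S\tilde a_Sq_S.$$

This polynomial is nonzero because every $\tilde a_t$ is nonzero. By (1), it is a read-once arithmetic formula of size $O(N)$ in the $q_t$. Its squared norm is computed by the recursion in the proof of Lemma 6. Lemma 8 shows that merging preserves (I) and gives (II) for the next round.

**Lemma 11** *Merging $P$ lowers $V_v$ by an amount $d_v\ge0$ with $\Gamma_vd_v=O(n(P)\,\tau L^2)$.*

**Proof:** Let $\Phi^P=\sum_{\emptyset\ne S\subseteq P}\gamma_Sa_Sq_S$. The old value of $V_v$ is $\|\Phi^P\|^2$, and the new one is $\langle\Phi^P,H\rangle^2/\|H\|^2$. So $d_v$ is the squared distance from $\Phi^P$ to the line through $H$, and

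$$d_v\le\min\{V_v,\ \|\Phi^P-H\|^2\}.$$

By Lemma 2 and (9), $\Gamma_vV_v\le8/\theta$. This settles the case $N\theta\tau>1$, so assume $N\theta\tau\le1$.

By (7), $\tilde a_t$ lies between $0$ and $a_t$, within $4n_t\tau$ of $a_t$. Therefore

$$\|\Phi^P-H\|^2\le2\sum_S\gamma_S^2(a_S-\tilde a_S)^2+2\mathcal E,\qquad \mathcal E=\sum_S(\gamma_S-\tilde\gamma_S)^2a_S^2. \tag{10}$$

We will twice use the inequality $(1-\prod_j\lambda_j)^2\le\sum_j(1-\lambda_j)$ for $\lambda_j\in[0,1]$. Together with part 2 of Lemma 6, it gives

$$\Gamma_v\sum_S\gamma_S^2(a_S-\tilde a_S)^2\le\sum_{t\in P}\frac{4n_t\tau}{|a_t|}\,\Gamma_v\sum_{S\ni t}\gamma_S^2a_S^2\le4n(P)\tau. \tag{11}$$

It remains to bound $\mathcal E$. Put $b_t=\max\{1,1/(\theta\sqrt N A_t)\}$ and $B=\{t\in P:b_t=1\}$. Both $1/A_t$ and $\theta$ are at most $\theta\sqrt N b_t$. Thus $w_{st}\le6N\theta^2\tau\, b_sb_t$, and Lemmas 4 and 10 give

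$$|\kappa'(j,S)-\kappa(j,S)|\le\Delta\,b_{S\cup\{j\}}. \tag{12}$$

*Sets contained in $B$.* Let $\mathcal E_B$ be their contribution to $\mathcal E$. For $S\subseteq B$, insert the elements of $S$ one at a time. This pairs the factors of $\gamma_S$ with those of $\tilde\gamma_S$. By (12), each shrunken factor lies between $0$ and its partner $\kappa_u$, within $2\Delta$ of that partner. So $\tilde\gamma_S=0$ if $\gamma_S=0$, and otherwise

$$(\gamma_S-\tilde\gamma_S)^2\le\gamma_S^2\sum_{u\text{ internal in }\mathcal T|S}\frac{2\Delta}{|\kappa_u|}.$$

Apply part 2 of Lemma 6, then (3), then Lemma 3:

$$\Gamma_v\mathcal E_B\le4\Delta\sum_{u\text{ internal in }\mathcal T|P}\mu_l\mu_r\le2\Delta\Bigl(\sum_{t\in P}\mu_t\Bigr)^2=O(N\tau L^2). \tag{13}$$

The middle inequality uses the fact that each pair of blocks meets at exactly one node.

*General sets.* Write $S=Y\cup Z$ with $Y\subseteq B$, $Z\subseteq P\setminus B$, and $|Z|=k$. Insert the elements of $Z$ after those of $Y$. To cover $Y=\emptyset$, set $\gamma_\emptyset=\tilde\gamma_\emptyset=1/\theta$, and let the first insertion contribute the factor $\theta$ in both trees.

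All factors from these $k$ insertions have magnitude at most $\theta$. By (12), corresponding factors differ by at most $2\Delta b_Z$. Hence

$$\begin{aligned}|\gamma_S-\tilde\gamma_S|&\le\theta^k|\gamma_Y-\tilde\gamma_Y|+2k\theta^{k-1}\Delta b_Z|\gamma_Y|\\&\le(2\theta)^kb_Z\Bigl(|\gamma_Y-\tilde\gamma_Y|+\frac{2\Delta}{\theta}|\gamma_Y|\Bigr).\end{aligned}$$

For $t\notin B$, (8) gives $4\theta^2b_t^2a_t^2\le9/N$. Thus
$$\sum_Z(2\theta)^{2|Z|}b_Z^2a_Z^2\le(1+9/N)^N\le e^9.$$
Squaring the bound on $|\gamma_S-\tilde\gamma_S|$, multiplying by $a_S^2$, and summing over $Y$ and $Z$ gives

$$\mathcal E\le2e^9\Bigl(\mathcal E_B+\frac{4\Delta^2}{\theta^2}\,(V_v+\theta^{-2})\Bigr).$$

By (II) and part 3 of Lemma 2, $\Gamma_v(V_v+\theta^{-2})\le(8+e)/\theta$. Also, $\Delta^2/\theta^3=O(N^2\theta\tau^2)=O(N\tau)$. With (13), this gives $\Gamma_v\mathcal E=O(N\tau L^2)$. The lemma now follows from (10) and (11). ■

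By part 1 of Lemma 6, the third step loses weight $O(n\tau L^2)$ over all pieces. There are $O(L)$ rounds, so Stage II loses weight $O(n\tau L^3)$ in total.

### 3.4. Stage III: forming the hypothesis

Suppose one block remains, with feature $q$, and put $a=\langle\Phi,q\rangle$. The final weight is $a^2$, so

$$\|\Phi-aq\|^2=\|\Phi\|^2-a^2=O(n\tau L^3).$$

Using fresh examples, compute an estimate $\hat y$ of $\bar f$, and compute $\hat C$ for this block as in Section 3.3.1. Output

$$h=\hat y+\hat C\,q(\hat\phi),$$

clamped to $[0,1]$. Clamping cannot increase the error. By Lemma 5, (7) and $|a|\le1$,

$$\begin{aligned}\|f-h\|_2&\le|\bar f-\hat y|+\|f-\bar f-\Phi(\phi)\|_2+\|\Phi-aq\|\\&\qquad+\|q(\phi)-q(\hat\phi)\|_2+|a-\hat C|\,\|q(\hat\phi)\|_2\\&\le\tau+\sqrt{2n\tau}+O\bigl(\sqrt{n\tau L^3}\bigr)+6n\tau.\end{aligned}$$

If no block remains, then $\|\Phi\|^2=O(n\tau L^3)$, and we output the clamped constant $\hat y$. In both cases the mean squared error is $O(n\tau L^3)$. This is at most $\epsilon$ when $c_0$ is small enough.

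### 3.5. Putting it all together

The algorithm requests $O(L)$ batches of $O(n^2)$ estimates. The random variables in each batch are fixed before its examples are drawn. With $O(\tau^{-2}\log(nL/\delta))$ examples per batch, all estimates are accurate with probability at least $1-\delta/2$. The scans fail with probability at most $\delta/2$.

The current features are formulas of total size $O(n)$, once consecutive scalings are combined. Each example is therefore processed in time $O(n^2)$. The scans and the tree fitting take time $O(n^4+n^2\log(L/\delta))$ per round. Alternatively, the estimates can be obtained from statistical queries, as described in Section 2. We have proved:

**Theorem 1** *There is an algorithm that, for every read-once real formula $f$ and every product distribution, outputs with probability at least $1-\delta$ a hypothesis $h:\{0,1\}^n\to[0,1]$ with $\mathbf E[(h-f)^2]\le\epsilon$. It uses*

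$$m=O\Bigl(\frac{n^2}{\epsilon^2}\,\log^7\frac n\epsilon\,\log\frac n{\epsilon\delta}\Bigr)$$

*examples and time $O(n^2m)$. In place of examples, it can use $\tilde O(n^2)$ queries to VSTAT($\tilde O(n^2/\epsilon^2)$).*

Here $\tilde O$ hides powers of $\log(n/(\epsilon\delta))$. Since $\mathbf E|h-f|\le\|h-f\|_2$, running the algorithm with accuracy $\epsilon^2$ improves Schapire's Theorem 1 under his own criterion.

**Corollary 1** *Under any product distribution, an $\epsilon$-good model of probability for a read-once real formula can be found from $\tilde O(n^2/\epsilon^4)$ examples in time $\tilde O(n^4/\epsilon^4)$.*

If $f$ is Boolean, rounding $h$ gives classification error at most $4\|h-f\|_2^2$.

**Corollary 2** *Under any product distribution, read-once formulas over {AND, OR, NOT} are PAC-learnable from $\tilde O(n^2/\epsilon^2)$ examples in time $\tilde O(n^4/\epsilon^2)$.*

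## 4. A matching lower bound

In this section $D$ is uniform. We use the Fourier expansion over $\{-1,1\}^n$ and write $\hat g(S)$ for the coefficients of $g$. Fix a constant $c\ge1$, let $n$ be large, and suppose $n^{-c}\le\epsilon\le1/256$.

Put $k=\lfloor n/(2(c+1)\log_2n)\rfloor$. Choose the integer $w$ with $64\epsilon\le k2^{-w}<128\epsilon$, and let $\alpha=2^{-w}$. Then

$$n^{-c-1}\le\alpha=O(\epsilon\log n/n),\qquad kw\le n/2.$$

Let $g$ be the OR of $k$ disjoint ANDs of $w$ variables each, a "tribes" formula. Its mean $1-(1-\alpha)^k$ lies in $[32\epsilon,1/2]$, so its variance is at least $16\epsilon$. Flipping a given variable changes $g$ with probability at most $2\alpha$. Hence $|\hat g(S)|\le\alpha$ for all $S\ne\emptyset$.

Let $f_0$ be either $g$ or $1/4+g/2$. Obtain $f$ from $f_0$ by permuting and negating the variables uniformly at random. Then $f$ is a read-once real formula with variance at least $4\epsilon$. Put

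$$d=\lceil3c\rceil+3,\qquad r=(c+1)\ln n,\qquad \zeta=4r^{d/2}\alpha.$$

**Lemma 12** *For every fixed function $\psi$, we have $|\mathrm{cov}(f,\psi)|\le\zeta\|\psi\|_2$ except with probability $O(n^{-c-1})$.*

**Proof:** Assume $\|\psi\|_2=1$. For a uniform permutation $\pi$ and independent uniform signs $\xi_i$, the covariance is distributed as
$$\sum_{S\ne\emptyset}\xi_S\,\hat f_0(\pi S)\,\hat\psi(S).$$

Given $\pi$, the terms with $|S|\le d$ form a polynomial in the signs with $2$-norm at most $\alpha$. The hypercontractive inequality states that, for $r\ge2$, a polynomial of degree at most $d$ in uniform signs has $r$-norm at most $(r-1)^{d/2}$ times its $2$-norm (O'Donnell, 2014, Theorem 9.21). By Markov's inequality, this part exceeds $e\,r^{d/2}\alpha$ in magnitude with probability at most $e^{-r}=n^{-c-1}$.

The remaining part has second moment
$$\sum_{|S|>d}\hat\psi(S)^2\,\mathbf E_\pi[\hat f_0(\pi S)^2]\le\binom nd^{-1}.$$
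This follows from Parseval's identity and the fact that $\hat f_0$ vanishes on sets larger than $n/2$. So this part exceeds $\alpha$ in magnitude with probability at most $\alpha^{-2}\binom nd^{-1}=O(n^{-c-1})$. ■

**Theorem 2** *For each $c\ge1$ there is a constant $C$ such that the following holds for all large $n$ and $n^{-c}\le\epsilon\le1/256$. Suppose an algorithm makes at most $n^c$ queries to VSTAT($M$) and, under the uniform distribution, reaches mean squared error at most $\epsilon$ with probability at least $2/3$.*

1. *If it does so for every read-once real formula, then $M\ge n^2/(\epsilon^2\log^Cn)$.*
2. *If it does so for every noiseless read-once DNF formula, then $M\ge n^2/(\epsilon\log^Cn)$.*

**Proof:** Take $f_0=1/4+g/2$ for part 1 and $f_0=g$ for part 2. Let $\nu=\bar f_0(1-\bar f_0)$. Then $\nu\ge3/16$ in the first case and $\nu\ge16\epsilon$ in the second. It suffices to rule out $M\le\nu/(2\zeta^2)$.

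Fix the algorithm's coins. Answer each query by its mean under a reference distribution in which $y$ has mean $\bar f_0$ and is independent of $x$. The resulting queries and hypothesis $h$ do not depend on $f$.

For a query $\chi$, let $p_0$ be its reference mean, let $p$ be its true mean, and put $\psi(x)=\chi(x,1)-\chi(x,0)$. Then $p-p_0=\mathrm{cov}(f,\psi)$. The reference variance of $\chi$ lies between $\nu\|\psi\|_2^2$ and $p_0(1-p_0)$.

If $p_0$ is not a legal answer, then $|p-p_0|$ exceeds both $1/M$ and $\sqrt{p(1-p)/M}$. In that case

$$\nu\|\psi\|_2^2\le p_0(1-p_0)\le p(1-p)+|p-p_0|<2M(p-p_0)^2,$$

so $|\mathrm{cov}(f,\psi)|>\zeta\|\psi\|_2$.

By Lemma 12 and a union bound, with probability $1-O(1/n)$ all the answers are legal and $|\mathrm{cov}(f,h)|\le\zeta s$, where $s=\|h-\bar h\|_2$. When this happens,

$$\|f-h\|_2^2\ge\mathrm{var}(f)-2\zeta s+s^2\ge4\epsilon-\zeta^2>\epsilon.$$

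Now average over the coins. For some $f$, the algorithm succeeds with probability only $O(1/n)$ against an oracle that returns the reference mean whenever it is legal. This is a contradiction. ■

For hypotheses clamped to $[0,1]$, mean squared error is at most mean absolute error. The same lower bounds therefore hold for $\epsilon$-good models of probability, and part 2 holds for PAC learning.

## 5. Conclusion and open problems

We have shown that read-once real formulas can be learned efficiently under product distributions from nearly quadratically many examples. For mean squared error and inverse-polynomial $\epsilon$, the bound $n^2/\epsilon^2$ is tight up to logarithmic factors among statistical query algorithms that make polynomially many queries.

For the other two criteria, we have determined the exponent of $n$ but not that of $\epsilon$. Can an $\epsilon$-good model of probability be found efficiently from $\tilde O(n^2/\epsilon^2)$ examples? Do $\tilde O(n^2/\epsilon)$ examples suffice for noiseless Boolean formulas?

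Finally, there are only $2^{O(n\log n)}$ read-once Boolean functions, so $\tilde O(n/\epsilon)$ examples suffice when time is unlimited (Blumer et al., 1987). Theorem 2 shows that efficient statistical query algorithms pay an extra factor of about $n$. It remains open whether a standard hardness assumption implies the same for all polynomial-time algorithms.
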